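# The Traveling Salesman Problem with Pickup and Delivery: Hardness of Separation and a Trichotomy of Formulation Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dumitrescu, Røpke, Cordeau and Laporte solve the *Traveling Salesman Problem with Pickup and Delivery* (TSPPD) with several exponential families of valid inequalities, most of them separated heuristically. We determine how large a linear relaxation with arbitrary auxiliary variables must be to enforce each family up to a fixed violation $0<\varepsilon<1$. For $n$ requests there are three cases. The order, order matching and lifted subtour elimination constraints all follow from one explicit formulation of size $O(n^5)$. The π-inequalities, σ-inequalities and depot constraints require size $2^{\Omega(\sqrt n)}$, and size $2^{O(\sqrt{n\log n})}$ suffices. For the start-end constraints the minimum size is $2^{\Theta(n)}$. We also prove that separation is NP-complete for each family in the middle group, even at points satisfying all subtour elimination and precedence constraints.

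**Keywords.** Traveling salesman problem, pickup and delivery, valid inequalities, separation, extended formulations, nonnegative rank.

## 1 Introduction

This paper establishes limits on the cutting-plane approach to the TSPPD. An instance has pickup vertices $P=\{1,\dots,n\}$, delivery vertices $D=\{n+1,\dots,2n\}$, and depots $0$ and $\omega=2n+1$. A *tour* is a Hamiltonian path from $0$ to $\omega$ that visits each $i\in P$ before $n+i$, closed by the edge $(0,\omega)$.

The branch-and-cut algorithm of Dumitrescu et al. [2008] combines new inequalities with those of Balas et al. [1995], Ruland and Rodin [1997] and Cordeau [2006]. Beyond the constraints of the basic model, none of its families is fully separated in polynomial time. One could try to improve on this with exact separation algorithms, or with auxiliary variables that enforce a whole family at once.

Both approaches have been studied for the asymmetric problem with precedences. Balas et al. [1995] separate subfamilies of their inequalities in polynomial time. Gouveia and Pesneau [2006] and Letchford and Salazar-González [2016] develop formulations with precedence and flow variables. The exponential lower bound of Rothvoss [2017] for the TSP polytope concerns complete descriptions, and does not say which of these families are costly. We know of no published result that settles the separation complexity of the full π-family, or the formulation size of the families considered here.

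Table 1 summarizes our results. The tolerance $\varepsilon$ reflects practice, since Dumitrescu et al. add a cut only when its violation is at least 0.2.

| Family | Minimum size, for fixed $0<\varepsilon<1$ | Separation |
|---|---|---|
| Order, order matching, lifted subtour elimination | $O(n^5)$, even for $\varepsilon=0$ | Polynomial for a valid superclass |
| π, σ, depot | Between $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt{n\log n})}$ | NP-complete |
| Start-end | $2^{\Theta(n)}$ | Not determined here |

Table 1: The three groups of inequalities.

The middle lower bound rests on a matrix that counts the violated clauses of a pebbling formula, minus a constant. Matrices of this kind were studied by Hrubeš [2012] and Göös et al. [2018]. The closest work is that of Fleming et al. [2022]. They show that the number of violated clauses minus one can have large nonnegative degree for formulas with short resolution proofs, and they pass to extension complexity through general lifting theorems. Göös and Pitassi [2018] prove a square-root communication bound for finding a violated pebbling clause. Our direct argument gives the optimal exponent $1/2$ for nonnegative rank at every fixed tolerance $0<\varepsilon<1$.

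Section 2 recalls the model and the inequalities. Section 3 gives the compact formulation, and Section 4 proves hardness of separation. Sections 5 and 6 contain the remaining size bounds, and Section 7 concludes.

## 2 Mathematical model

Let $V=P\cup D\cup\{0,\omega\}$. The edge set $E$ consists of all pairs in $P\cup D$, the edges from $0$ to $P$ and from $D$ to $\omega$, and $(0,\omega)$. We write $x(S)$ for the weight of the edges inside $S$, $x(S:S')$ for the weight between two sets, and $\delta(S)$ for the cut of $S$. Put $\sigma(S)=\{n+i:i\in S\cap P\}$ and $\pi(S)=\{i\in P:n+i\in S\}$.

The *linear relaxation* consists of
$$x\ge0,\qquad x_{0\omega}=1,\qquad x(\delta(v))=2\quad(v\in V),\tag{1}$$
the subtour elimination constraints $x(\delta(S))\ge2$ for $\emptyset\ne S\subsetneq V$, and the precedence constraints $x(\delta(S))\ge4$ for sets with $0,n+i\in S$ and $i,\omega\notin S$ for some $i\in P$.

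### 2.1 Valid inequalities

The following families are those of Dumitrescu et al. [2008, Section 4]. Each has a *mirror image*, obtained by exchanging $i$ with $n+i$ and $0$ with $\omega$.

**Generalized order constraints.** For disjoint $S_1,\dots,S_m\subset P\cup D$, with $m\ge2$ and $S_h\cap\pi(S_{h+1})\neq\emptyset$ cyclically,
$$\sum_h x(S_h)\le\sum_h|S_h|-m-1.\tag{2}$$

**Doubly generalized order matching constraints.** For $H,T_1,\dots,T_m\subset P\cup D$ and pickups $i_j\in T_j\cap H$ with $n+i_j\in T_j\setminus H$, where the sets $T_j\setminus H$ are disjoint,
$$x(H)+\sum_jx(T_j)\le|H|+\sum_j|T_j|-2m.\tag{3}$$

**Generalized lifted subtour elimination constraints.** Let any two of $S,T_1,\dots,T_m\subset P\cup D$ meet exactly in a pickup $i$. Let $i,n+i\in S$, and let each $T_k$ contain the delivery of a pickup $p_k\in S$. Then
$$x(S)+\sum_kx(T_k)\le|S|-1+\sum_k(|T_k|-2).\tag{4}$$

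**σ- and π-inequalities.** A *marking* is a partition $(S,R,T)$ of $V\setminus\{\omega\}$ with $0\in S$, $R\ne\emptyset$ and $T=\sigma(R)$. Its σ-inequality is
$$x(S:R)\ge1.\tag{5}$$
A nonempty set $W\subseteq P\cup D$ defines the marking with $T=\sigma(W)$ and $R=W\setminus T$. The mirror images of (5) are thus the strengthened π-inequalities (12) of Dumitrescu et al., apart from trivial ones whose cut contains $(0,\omega)$.

**Depot constraints.** For $0\in S$, $\omega\notin S$ and $T\subseteq D\setminus S$ with $\pi(T)\cap S=\emptyset$,
$$2x(S)+x(S:T)\le2(|S|-1).\tag{6}$$

**Start-end constraints.** Let $S\subseteq P\cup D$, $S_1\subseteq S\cap P$ and $S_2\subseteq S\cap D$, and let $E_S$ be a set of edges inside $S$. Suppose that in no tour is $S$ formed by an initial segment starting in $S_1$, a final segment ending in $S_2$, or one of each, with all edges inside these segments in $E_S$. Then
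$$x(E_S)+x(0:S_1)+x(\omega:S_2)\le|S|-1.\tag{7}$$

**Proposition 2.1.** *Let $x$ satisfy (1).*

*(a) For a marking $(S,R,T)$, the depot constraint of $(S,T)$ has slack $x(S:R)+x(S\setminus\{0\}:\omega)-1$.*

*(b) If $x$ violates a depot constraint, it violates a σ-inequality by at least as much.*

*(c) If $F\subseteq E\setminus\delta(\omega)$ meets every tour, there is a start-end constraint with slack $x(F)-1$.*

*Proof.* By (1), the depot constraint of $(S_0,T_0)$ has slack $x(S_0:V\setminus(S_0\cup T_0))-2$. This gives (a).

For (b), let $W=(P\cup D)\setminus S_0$. If $W$ is empty, the slack is zero. Otherwise the marking of $W$ has $S\subseteq S_0$ and $T\supseteq T_0$, and $R$ avoids $S_0\cup T_0$. The slack is then at least $x_{0\omega}+x(S:R)-2$.

For (c), take $S=P\cup D$, $S_1=\{i\in P:(0,i)\notin F\}$ and $S_2=\emptyset$, and let $E_S$ consist of the edges inside $S$ that are not in $F$. Then (7) applies, and it reads $2n-x(F)\le 2n-1$. □

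### 2.2 Formulations

A *formulation* is a system of linear equations and inequalities, in $x$ and auxiliary variables, whose projection contains every tour. Its *size* is its number of inequalities. Let $\mathrm{xc}_\varepsilon(\mathcal F)$ be the least size of a formulation none of whose points violates a member of the family $\mathcal F$ by more than $\varepsilon$. A family and its mirror image have the same value.

The *nonnegative rank* $\mathrm{rk}_+M$ is the least number of nonnegative rank-one matrices with sum $M$. We use the following form of the theorem of Yannakakis [1991]; see also Braun et al. [2015].

**Proposition 2.2.** *Let $M$ have a row for each tour and a column for each member of $\mathcal F$, with entries equal to the slack plus $\varepsilon$. Then $\mathrm{rk}_+M-1\le\mathrm{xc}_\varepsilon(\mathcal F)\le\mathrm{rk}_+M$.*

## 3 A compact formulation

We use locally consistent distributions, in the manner of Sherali and Adams [1990].

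A *pattern* on a set of requests is an ordering $\prec$ of their vertices and the depots. It starts at $0$, ends at $\omega$, and puts each pickup before its delivery. Each consecutive pair $u,v$ may also be flagged as adjacent, which is written $u\to v$. Restriction to fewer requests preserves $\prec$ and $\to$.

For every set of at most five requests, introduce variables forming a probability distribution on its patterns, and require these distributions to agree under restriction. Every event involving at most five requests then has a well-defined value $\Pr(\cdot)$. For each pattern $\Omega$ on at most four requests and each vertex $u$ in it, impose
$$\sum_{v\in V}\Pr(\Omega,u\to v)=\Pr(\Omega)\ \ (u\ne\omega),\qquad \sum_{v\in V}\Pr(\Omega,v\to u)=\Pr(\Omega)\ \ (u\ne0).\tag{8}$$
Finally, set $x_{0\omega}=1$, and set $x_{uv}=\Pr(u\to v)+\Pr(v\to u)$ on the other edges. Every tour gives a solution, and every solution satisfies (1).

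**Theorem 3.1.** *This formulation has $O(n^5)$ variables and constraints. It implies the linear relaxation, the inequalities (2)–(4), and their mirror images.*

*Proof.* The size is clear. The formulation is mirror symmetric, so the mirror images need no separate treatment.

Let $\Omega$ be a pattern on at most three requests in which $a\prec b$. Give each arc $(u,v)$ the weight $\Pr(\Omega,\,u\to v,\,a\preceq u\prec b)$. By (8), the net outflow at $u$ is
$$\Pr(\Omega,a\preceq u\prec b)-\Pr(\Omega,a\prec u\preceq b).$$
The weights therefore form an $a$–$b$ flow of value $\Pr(\Omega)$. The flows of nonoverlapping intervals add up to at most $\Pr(\Omega,u\to v)$ on each arc. Hence, if $S\subseteq P\cup D$ forms $k$ maximal runs in the ordering of $\Omega$,
$$\sum_{u\notin S,\,v\in S}\Pr(\Omega,u\to v)\ge k\Pr(\Omega).\tag{9}$$
The total weight entering $S$ is $e(S)=|S|-x(S)$, and the same weight leaves $S$. Put $s(S)=e(S)-1$.

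*Linear relaxation.* Summing (9) over the patterns on one request that meets $S$ gives $e(S)\ge1$. A cut separating the depots contains $(0,\omega)$ and is crossed by the unit $0$–$\omega$ flow. The cut of a precedence constraint is crossed by each of the three unit flows $0$–$i$, $i$–$(n+i)$ and $(n+i)$–$\omega$.

*Inequality (2).* This says $\sum_hs(S_h)\ge1$. Choose a pickup $p_h\in S_h$ with $d_h=n+p_h\in S_{h+1}$. If $d_h\prec d_{h-1}$, then $p_h\prec d_h\prec d_{h-1}$ gives two runs of $S_h$. So $s(S_h)\ge\Pr(d_h\prec d_{h-1})$ by (9). Repeated use of $\Pr(c\prec a)\le\Pr(c\prec b)+\Pr(b\prec a)$ bounds the sum below by $\Pr(d_m\prec d_1)+\Pr(d_1\prec d_m)=1$.

*Inequality (3).* This says $e(H)+\sum_j(e(T_j)-2)\ge0$. Let $a_j$ be the weight of the arcs from $T_j\cap H$ to $T_j\setminus H$. The $0$–$i_j$ flow enters $T_j$. The $i_j$–$(n+i_j)$ flow enters $T_j\setminus H$, either from outside $T_j$ or from $T_j\cap H$. Hence $e(T_j)+a_j\ge2$. Since the sets $T_j\setminus H$ are disjoint, $\sum_ja_j\le e(H)$.

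*Inequality (4).* Let $S'=S\setminus\{i\}$ and $T'_k=T_k\setminus\{i\}$, and let $U$ be their disjoint union. Note that $p_k\in S'$. The slack is
$$1+s(S')+\sum_ks(T_k')-x(i:U).$$
The arcs leaving $i$ have total weight one, so it suffices to show that
$$s(S')+\sum_ks(T'_k)\ge\sum_{u\in U}\Pr(u\to i).\tag{10}$$
For nonempty $Z\subseteq P\cup D$, put
$$s_u(Z)=\sum_{a\notin Z,\,b\in Z}\Pr(u\to i,\,a\to b)-\Pr(u\to i).$$
Then $s_u(Z)\ge0$ by (9), and $\sum_us_u(Z)=s(Z)$ by (8).

If $u\in S'$ and $u\to i$, then $u\prec i\prec n+i$ gives two runs of $S'$. So $s_u(S')\ge\Pr(u\to i)$.

If $u\in T'_k$ and $u\to i$, consider a pattern on the requests of $u$, $i$ and $p_k$. Either $u\prec i\prec n+p_k$, which gives two runs of $T'_k$, or $p_k\prec i\prec n+i$, which gives two runs of $S'$. Both sets have at least one run, so $s_u(S')+s_u(T'_k)\ge\Pr(u\to i)$. Summing over $u$ proves (10). □

Thus, whenever a point violates one of (2)–(4), linear programming duality produces a violated valid inequality in polynomial time. That inequality need not itself have one of these forms.

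## 4 Hardness of separation

The algorithm of Dumitrescu et al. looks for π-, σ- and depot inequalities only after separating the linear relaxation. The problem is hard at that stage, even when the violation is almost the largest possible.

**Theorem 4.1.** *Fix $0\le\varepsilon<1$. Given a rational point $x$ of the linear relaxation, it is NP-hard to distinguish between the following cases:*

1. *$x$ satisfies all σ-inequalities and depot constraints;*
2. *$x$ violates a σ-inequality and a depot constraint by more than $\varepsilon$.*

*In particular, deciding whether such a point violates a member of the family is NP-complete for each of the π-, σ- and depot families.*

*Proof.* Let $H_1,\dots,H_m$ be nonempty sets, and let $\tau$ be the least size of a set meeting all of them. Given an integer $k\ge1$, it is NP-hard to distinguish $\tau\ge k$ from $\tau<(1-\varepsilon)k$ (Dinur et al. [2005]). Put $\alpha=1/k$, $g=\sum_j|H_j|$ and $K=40(g+1)$.

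*Construction.* Create one request for each incidence $u\in H_j$. Add two groups $A,C$ of $K$ pickups each, with delivery groups $A',C'$. To *join* two vertex sets with weight $\beta$ means to spread $\beta$ uniformly over the edges between them. Define $x$ as follows.

1. For each element $u$, link its pickups into a path with edge weights 1. Join the first vertex to $A$ with weight $\alpha$.
2. For each $H_j$, link its deliveries into a path with edge weights $\alpha$. Join the first vertex to $A$ and the last to $C$, each with weight $\alpha$.
3. Join each of these $2g$ vertices to $C'$ with the weight that raises its degree to 2.
4. Join $0$ to $A$ and $\omega$ to $C'$, each with weight 1. Join $A'$ to $C'$ with weight 3, and set $x_{0\omega}=1$.
5. Join $A$ to $A'$ and $C$ to $C'$, each with weight $0.9K$. Inside each of the four groups, use the uniform weight that raises all degrees to 2.

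Call $A\cup A'$ and $C\cup C'$ *clusters*. A cluster vertex has weight at most $(4g+4)/K=0.1$ to the outside of its cluster. Every edge inside a group therefore has weight at least $1/(K-1)$.

*Feasibility.* Consider a cut $\delta(Z)$. If it splits a cluster with at least two vertices on each side, the edges of that cluster contribute at least $2(2K-2)\cdot0.9/K\ge3$. Otherwise each cluster lies on one side, up to one stray vertex. If the two sides differ, the edges between $A'$ and $C'$ and the cluster edges at any strays again contribute at least 3. In both cases the subtour constraint holds, and $x_{0\omega}$ supplies the fourth unit for a precedence constraint.

In the remaining case we may assume, after complementing, that the only cluster vertices in $Z$ are strays. Outside the clusters the support of $x$ is a forest with weights at most 1. Each stray adds at most 0.1 to $x(Z)$. So $x(Z)\le|Z|-1$, which is the subtour constraint.

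For a precedence constraint, $Z$ contains exactly one depot and a vertex not adjacent to it, and we need $x(Z)\le|Z|-2$. If the depot has no neighbor in $Z$ in the support, delete it and apply the subtour constraint. Otherwise it has exactly one such neighbor, which is a stray. Deleting both leaves a nonempty set, so $x(Z)\le|Z|-3+0.1$.

*Small hitting sets give violations.* Let $Q$ be a minimum hitting set. Put $C$ and the pickup paths of $Q$ in $R$, and put their deliveries in $T$. Every delivery path now meets $T$. On each such path, put in $R$ the vertices outside $T$ that follow the first vertex of $T$. Let $S$ consist of all remaining vertices except $\omega$.

The only edges between $S$ and $R$ join $A$ to the paths of $Q$, so $x(S:R)=\tau/k$. Since $C'\subseteq T$, Proposition 2.1(a) gives a depot constraint with the same slack.

*Violations give small hitting sets.* Suppose that a marking has $x(S:R)<1$. A group that avoids $T$ cannot be split between $S$ and $R$, and neither can a pickup path. The edges at $0$ force $A\subseteq S$, and then $A'\subseteq S$.

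Suppose that $C\subseteq S$. Then also $C'\subseteq S$. A pickup path in $R$ would contribute 2, so $R$ contains no pickups and $T=\emptyset$. But then $x(S:R)=x(\delta(R))\ge2$, a contradiction. Hence $C\subseteq R$.

Let $Q$ be the set of elements whose pickup paths lie in $R$. Each contributes $\alpha$ to $x(S:R)$. For each $H_j$ missed by $Q$, the delivery path leads from $A$ to $C$ and avoids $T$, so it contributes at least $\alpha$. Adding one element of each missed set to $Q$ yields a hitting set. Therefore $\tau/k\le x(S:R)<1$.

Thus $\tau\ge k$ gives case 1, by Proposition 2.1(b), and $\tau<(1-\varepsilon)k$ gives case 2. Membership in NP is immediate, and the π-family follows by mirror symmetry. □

## 5 Formulations for the π-, σ- and depot inequalities

**Theorem 5.1.** *Let $\mathcal F$ be the π-, σ- or depot family. For every fixed $0<\varepsilon<1$,*
$$2^{\Omega(\sqrt n)}\le\mathrm{xc}_\varepsilon(\mathcal F)\le2^{O(\sqrt{n\log n})}.$$
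*The lower bound also holds for $\varepsilon=0$.*

We first bound the nonnegative rank of an auxiliary matrix. We then find that matrix among the slacks, and finally prove the upper bound.

### 5.1 A matrix of large nonnegative rank

Let $w\ge8$ be a power of two, and let $\gamma$ generate the multiplicative group of the field $\mathbb F_w$. Define a layered graph on the nodes $N=\{0,\dots,4w\}\times\mathbb F_w$. The children of $(l-1,y)$ are $(l,y)$ and $(l,y+\gamma^l)$, and the root is $(0,0)$.

A *dead end* of $F\subseteq N$ is a node of $F$ with no child in $F$. For $0<\theta\le1$, put
$$M(F)=\#\{\text{dead ends of }F\}+[\text{root}\notin F]-\theta .$$
For $\xi,\eta\in\mathbb Z_3^N$, let $M(\xi,\eta)=M(\{v:\xi_v=\eta_v\})$. This matrix is nonnegative.

**Proposition 5.2.** $\ln\mathrm{rk}_+M\ge\theta^2w/1152^2$.

Fix a nonnegative factorization $M(\xi,\eta)=\sum_{t=1}^ra_t(\xi)b_t(\eta)$. Let $\mu_F$ be the uniform distribution on the pairs $(\xi,\eta)$ that agree exactly on $F$.

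Following Bar-Yossef et al. [2004], we attach a *hint* $J_v$ to each node. For $v\in F$, it is the common value of $\xi_v$ and $\eta_v$. For $v\notin F$, it consists of a fair coin and the one of $\xi_v,\eta_v$ that the coin selects. Given its hint, $\xi_v$ and $\eta_v$ are independent.

For $B\subseteq N\setminus F$, let $J_{-B}$ denote the hints outside $B$. Given $J_{-B}$, averaging $a_t$ and $b_t$ over the coordinates outside $B$ yields functions $f_t(\xi_B)$ and $g_t(\eta_B)$. Under $\mu_F$, define
$$\phi_t=f_t(\xi_B)g_t(\eta_B),\qquad c_t=\mathbb E[\phi_t\mid J_{-B}],\qquad \mathrm{err}(F,B)=\sum_t\mathbb E|\phi_t-c_t|.$$
Then $\phi_t=\mathbb E[a_tb_t\mid\xi_B,\eta_B,J_{-B}]$ and $\sum_t\mathbb Ec_t=M(F)$.

The first lemma says that a small factorization barely depends on a well-spread random set of nodes. It treats the index $t$ as a random variable, as in Braun and Pokutta [2015]. Anshu et al. [2020] use related information bounds for overlapping blocks.

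**Lemma 5.3.** *If $B\subseteq N\setminus F$ is random and $\Pr(v\in B)\le p$ for all $v$, then*
$$\mathbb E_B\,\mathrm{err}(F,B)\le M(F)\sqrt{32p\ln r}.$$

*Proof.* Put $m=M(F)$. If $m=0$, all $\phi_t$ vanish. Otherwise draw an index $\mathbf t$ that equals $t$ with probability $a_t(\xi)b_t(\eta)/m$. The pairs $O_v=(\xi_v,\eta_v)$ are independent given $J$. For a fixed order of the nodes, the chain rule therefore gives
$$I(\mathbf t;O_B\mid J)\le\sum_{v\in B}I(\mathbf t;O_v\mid J,O_{<v}),\qquad\sum_{v\in N}I(\mathbf t;O_v\mid J,O_{<v})\le\ln r.$$
Hence $\mathbb E_BI(\mathbf t;O_B\mid J)\le p\ln r$.

Write $\mathrm{Ent}\,\phi=\mathbb E[\phi\ln\phi]-\mathbb E\phi\,\ln\mathbb E\phi$. Since $\Pr(\mathbf t=t\mid O_B,J)=\phi_t/m$,
$$m\,I(\mathbf t;O_B\mid J)=\sum_t\mathbb E\,\mathrm{Ent}(\phi_t\mid J).$$
For $h\ge0$ we have $\mathrm{Ent}(h^2)\ge\mathrm{Var}\,h$. Indeed, scale so that $\mathbb Eh^2=1$. Then $\ln h\ge1-1/h$ gives $\mathrm{Ent}(h^2)\ge2-2\mathbb Eh\ge1-(\mathbb Eh)^2$.

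For $v\in B$, drawing a hint and resampling $O_v$ given that hint is the lazy random walk on a 6-cycle. Its eigenvalues are $1,\frac34,\frac14,0$, and the eigenvalue 1 is simple. The product walk on $B$ thus has all nontrivial eigenvalues at most $\frac34$. For every function $h$ of $O_B$, it follows that $\mathrm{Var}\,\mathbb E[h\mid J_B]\le\frac34\mathrm{Var}\,h$, and so $\mathrm{Var}\,h\le4\,\mathbb E\,\mathrm{Var}(h\mid J_B)$. Taking $h_t=\sqrt{\phi_t}$ yields
$$\mathbb E_B\sum_t\mathbb E\,\mathrm{Var}(h_t\mid J_{-B})\le4mp\ln r .$$

Condition on $J_{-B}$, and let $h_t'$ be an independent copy of $h_t$. By Cauchy–Schwarz,
$$\mathbb E|\phi_t-c_t|\le\mathbb E\big[|h_t-h'_t|(h_t+h'_t)\big]\le\sqrt{8c_t\mathrm{Var}\,h_t}.$$
A second application of Cauchy–Schwarz, over $t$, $J_{-B}$ and $B$, completes the proof. □

The next lemma lets us change the agreement pattern on $B$ arbitrarily.

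**Lemma 5.4.** *Let $(\xi,\eta)$ be uniform among the pairs in $\mathbb Z_3^B\times\mathbb Z_3^B$ that differ in every coordinate. Let $(\xi',\eta')$ be any random pair with uniform marginals. For functions $f,g\ge0$ and a constant $c\ge0$,*
$$\mathbb E\,(c-f(\xi')g(\eta'))^+\le4\,\mathbb E\,|c-f(\xi)g(\eta)|.$$

*Proof.* First take 0/1-valued functions $\varphi,\psi$ with means $a,b$. In one coordinate, the transition from $\xi_v$ to $\eta_v$ has eigenvalues $1,-\frac12,-\frac12$. The correlation of $\varphi(\xi)$ and $\psi(\eta)$ is therefore at most $\frac12$, and
$$\begin{aligned}\Pr(\varphi(\xi)\ne\psi(\eta))&\ge\tfrac12\big[(a-b)^2+\mathrm{Var}\,\varphi+\mathrm{Var}\,\psi\big]=\tfrac12(a+b-2ab)\\&\ge\tfrac14\min(a+b,\,2-a-b)\ge\tfrac14\Pr(\varphi(\xi')\ne\psi(\eta')).\end{aligned}$$

By continuity we may assume $f,g,c>0$. Let $\chi:\mathbb R\to\{0,1\}$ switch value at the points of a Poisson process of rate $\frac12$. Apply the inequality to $\varphi=\chi(\ln f)$ and $\psi=\chi(\ln(c/g))$, and average over $\chi$. At a pair with $fg/c=q$, the two values differ with probability $\frac12(1-\min(q,1/q))$. The lemma follows because
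$$(1-q)^+\le1-\min(q,1/q)\le|1-q|.\qquad\square$$

*Proof of Proposition 5.2.* We compare seven node sets built from three random paths. Resampling the tail of a path is a device from lower bounds for local search (Aaronson [2006]).

*The paths.* A path from the root to the last layer is given by $4w$ bits, where bit $l$ says whether $\gamma^l$ is added. The last $w$ bits will always be zero, and we call the others free. Choose the free bits of $L_1$ uniformly. Obtain $L_3$ from $L_1$ by resampling the free bits after a uniform time in $\{1,\dots,w\}$. Independently, obtain $L_2$ from $L_1$ in the same way, with a uniform time in $\{w+1,\dots,2w\}$.

For $\{i,j,k\}=\{1,2,3\}$, put
$$Z=L_1\cup L_2\cup L_3,\qquad Y_i=L_j\cup L_k,\qquad B_i=Z\setminus Y_i .$$
Any $\log_2w$ consecutive powers of $\gamma$ are linearly independent over $\mathbb F_2$. So $d\ge1$ layers after the resampling time, the new path visits any given node with probability at most $2^{-d}+1/w$. Averaging over the $w$ possible times gives
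$$\Pr(v\in B_i\mid L_j,L_k)\le2/w$$
for $i=2,3$. The same holds for $i=1$, because exchanging $L_1$ and $L_2$ preserves the joint distribution. Since $M(Y_i)\le2$, Lemma 5.3 gives
$$\mathbb E\,\mathrm{err}(Y_i,B_i)\le16\sqrt{(\ln r)/w}.\tag{11}$$

With probability at least $1-3/w\ge\frac12$, the paths end at distinct positions $y_1,y_2,y_3$. Fix such a triple. For $i\ne k$, choose $l\in(3w,4w]$ with $\gamma^l=y_i+y_k$, and let $C_{ik}\subseteq B_i$ be the part of $L_i$ from layer $l$ onward. The node just before $C_{ik}$ on $L_i$ has a child on $L_k$. Hence
$$W_k=Z\setminus(C_{ik}\cup C_{jk})$$
has exactly one dead end. Each $Y_i$ has two dead ends and $Z$ has three, so
$$\sum_iM(Y_i)-M(Z)-\sum_kM(W_k)=\theta.\tag{12}$$

*Comparing the seven sets.* Draw the hints outside $Z$, whose distribution is the same for all seven sets. Let $\bar a_t,\bar b_t$ be the conditional averages of $a_t,b_t$ over the coordinates outside $Z$. Draw $\zeta\in\mathbb Z_3^Z$ uniformly. Obtain $\zeta^{ik}$ from $\zeta$ by changing each coordinate in $C_{ik}$ to a uniformly chosen other value.

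For each $t$ and each cyclic shift $(i,j,k)$ of $(1,2,3)$, put
$$z_t=\bar a_t(\zeta)\bar b_t(\zeta),\qquad z_{tk}=\bar a_t(\zeta^{ik})\bar b_t(\zeta^{jk}),$$
$$m_{ti}=\min\{z_t,\ \bar a_t(\zeta^{ik})\bar b_t(\zeta),\ \bar a_t(\zeta)\bar b_t(\zeta^{ij})\}.$$
On $Z$, the pairs $(\zeta,\zeta)$ and $(\zeta^{ik},\zeta^{jk})$ are distributed as under $\mu_Z$ and $\mu_{W_k}$, respectively. Therefore $\sum_t\mathbb Ez_t=M(Z)$ and $\sum_t\mathbb Ez_{tk}=M(W_k)$.

Multiplying the second entry in $m_{ti}$ by the third entry in $m_{tj}$ gives $m_{ti}m_{tj}\le z_tz_{tk}$. Moreover,
$$q_1+q_2+q_3\le1+q_1q_2+q_2q_3+q_3q_1$$
on $[0,1]^3$, since this inequality is multilinear and holds at the vertices. Taking $q_i=m_{ti}/z_t$ yields
$$\sum_im_{ti}\le z_t+\sum_kz_{tk},\tag{13}$$
which also holds when $z_t=0$.

Now fix the hints outside $Z$ and the values of $\zeta$ on $Y_i$. These data are exactly $J_{-B_i}$ under $\mu_{Y_i}$. Each of the three entries in $m_{ti}$ has the form $f_t(\xi')g_t(\eta')$, with uniform marginals on $\mathbb Z_3^{B_i}$. Their minimum is at least $c_t$ minus the sum of their shortfalls below $c_t$. By Lemma 5.4,
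$$\sum_t\mathbb Em_{ti}\ge M(Y_i)-12\,\mathrm{err}(Y_i,B_i).$$

With (12) and (13), this gives $\theta\le12\sum_i\mathrm{err}(Y_i,B_i)$ for every triple with distinct endpoints. Averaging over all triples and using (11), we obtain $\theta/2\le576\sqrt{(\ln r)/w}$. □

### 5.2 Proof of the lower bound

Let $\theta=1-\varepsilon$, and let $w$ be the largest power of two with $200w^2\le n$, where $n$ is large. We associate a tour with each $\xi$ and a marking with each $\eta$.

Add two nodes $\top$ and $\bot$. Both children of a last-layer node are $\top$, and both children of $\bot$ are the root. Write $v',v''$ for the children of $v$. A *literal* is a pair $(v,c)$ with $c\in\mathbb Z_3$. For $v\in N$ it is *true* if $c\ne\eta_v$. The literals of $\top$ are always true and those of $\bot$ are always false. We abbreviate $(\top,0)$ to $\top$ and $(\bot,0)$ to $\bot$.

*The requests.* Each request is labeled by two literals. For each of the $\nu=|N|+1\le5w^2$ nodes $v\in N\cup\{\bot\}$, reserve 15 requests with the labels
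$$[(v',c),\top],\qquad[(v'',c),(v,d)],\qquad[(v,c),\top]\qquad(c,d\in\mathbb Z_3).$$
At least $25\nu$ requests remain. They are *padding* and have the label $[\bot,\bot]$.

*The marking of $\eta$.* Put $0$ in $S$, and consider a request labeled $[p,q]$. If $p$ is false, put its pickup in $R$ and its delivery in $T$. If $p$ is true, put its pickup in $S$, and put its delivery in $S$ or $R$ according as $q$ is true or false.

*The tour of $\xi$.* Put $\xi_\top=\xi_\bot=0$ and $\hat v=(v,\xi_v)$. Among the requests of $v$, select
$$\rho^1_v=[\widehat{v'},\top],\qquad\rho^2_v=[\widehat{v''},\hat v],\qquad\rho^3_v=[\hat v,\top],$$
and assign their pickups to $v'$, $v''$ and $v$, respectively.

The tour starts with $0$ and the pickups assigned to $\top$. It then treats the nodes of $N\cup\{\bot\}$, with children before parents and $\bot$ last. The block of $v$ is
$$\text{delivery of }\rho^1_v,\quad\text{delivery of }\rho^2_v,\quad\text{all pickups assigned to }v,\quad\text{delivery of }\rho^3_v.$$
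Next come all padding pickups and one padding delivery. The $24\nu$ vertices of the unselected requests follow, pickups first, with a padding delivery after each vertex. The tour ends with the remaining padding deliveries and $\omega$. Every pickup precedes its delivery.

*The slack.* The initial segment lies in $S$, and every block starts and ends in $S\cup T$. The block of $\bot$ ends in $T$. Padding pickups lie in $R$ and padding deliveries in $T$. So a tour edge between $S$ and $R$ must lie inside a block.

If $\hat v$ is true, the block of $v$ avoids $R$. If $\hat v$ is false, only its first vertex can lie in $S$, and its first edge joins $S$ to $R$ exactly when $\widehat{v'}$ and $\widehat{v''}$ are both true. For $v\in N$, the literal $\hat v$ is false exactly when $\xi_v=\eta_v$. Consequently
$$x(S:R)-1+\varepsilon=M(\xi,\eta).$$

The vertex before $\omega$ lies in $T$, so the depot constraint of $(S,T)$ has the same slack by Proposition 2.1(a). Propositions 2.2 and 5.2 now give $\mathrm{xc}_\varepsilon(\mathcal F)\ge2^{\Omega(\sqrt n)}$. □

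**Remark 5.5.** Every counted edge is traversed from $S$ to $R$. The lower bound therefore also holds for the directed σ- and π-inequalities of Balas et al. [1995], already when the precedence relation consists of disjoint pairs.

### 5.3 Proof of the upper bound

By Proposition 2.1(b), it suffices to treat (5) and add (1) to the formulation.

Hrubeš [2012] observed that a protocol that always finds a witness yields a factorization of the number of witnesses minus one. We look for a tour edge between $S$ and $R$ by sampling and descent, as in Aldous [1983]. This search can fail, so we also need a term that cancels its failure probability exactly.

Put $\ell=\lceil\sqrt{n/\log n}\,\rceil$, $K=\lceil4n/\ell\rceil$ and $q=\lceil2/\varepsilon\rceil$. There is a list $\mathcal G$ of $10n$ subsets of $P\cup D$, each of size at most $K$, such that every $\ell$-subset meets at least half of them. Indeed, $K$ independent uniform vertices miss a given $\ell$-subset with probability at most $e^{-2}$. By Hoeffding's inequality, a random list fails for that subset with probability at most $\exp(-20n(\frac12-e^{-2})^2)<4^{-n}$, and a union bound applies.

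One player knows the tour and the other knows the marking. Call the vertices of $R\cup T$ *marked*. A *descent* from a marked vertex $v$ repeats the following step.

- If $v\in T$, move to its pickup.
- If $v\in R$ and its predecessor on the tour is marked, move to that predecessor.
- Otherwise stop, having found a tour edge between $S$ and $R$.

The descent is abandoned and *fails* after $\ell$ moves. Its *trace* then consists of $\ell$ distinct marked vertices, all earlier on the tour than its start.

Draw $G_1,\dots,G_q$ independently and uniformly from $\mathcal G$. The second player names the marked vertex $v_0$ of least index and reports the marked vertices of each $G_i$. For each $i$, the players run a descent from the earliest marked vertex of $\{v_0\}\cup\bigcup_{j\ne i}G_j$. Altogether they exchange $O(qK+q\ell\log n)=O(\sqrt{n\log n})$ bits.

Let $f_i$ indicate that descent $i$ fails, and let $h_i$ indicate that it fails and $G_i$ meets its trace. Let $\lambda_i\ge\frac12$ be the fraction of $\mathcal G$ that meets the trace, with $\lambda_i=1$ after a success. Descent $i$ does not depend on $G_i$, so
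$$\mathbb E[h_i/\lambda_i]=\mathbb Ef_i=\mathbb Ef_1 .$$
For every tour and marking we therefore have the identity
$$x(S:R)-1+\varepsilon=\mathbb E\Big[\big(x(S:R)-1+f_1\big)+\Big(\varepsilon-\frac1q\sum_i\frac{h_i}{\lambda_i}\Big)\Big].$$

If $h_i=1$, then $G_i$ contains a marked vertex earlier than all marked vertices of the other samples. This can hold for at most one $i$. The second term is thus at least $\varepsilon-2/q\ge0$.

Fix the samples and a transcript. The pairs of a tour and a marking that produce it form a product set, on which the second term is constant. On this set the first term is the sum of $x_e\cdot[e\text{ joins }S\text{ to }R]$ over all edges $e$ other than the one found by descent 1, if any. Each summand is nonnegative and has rank at most one.

The nonnegative rank is therefore at most $(10n)^q(|E|+1)\,2^{O(\sqrt{n\log n})}$. Proposition 2.2 completes the proof of Theorem 5.1. □

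## 6 Formulations for the start-end constraints

We use a theorem of Braun and Pokutta [2015, Theorems 2.8 and 3.1], which extends Rothvoss [2017]. Fix $0<\varepsilon<1$ and let $m$ be even. Index the rows of a matrix by the perfect matchings $\mathcal M$ of $K_m$, and its columns by the odd vertex sets $U$. If the entries are $|\delta(U)\cap\mathcal M|-1+\varepsilon$, the nonnegative rank is $2^{\Omega(m)}$.

**Theorem 6.1.** *For every fixed $0\le\varepsilon<1$, the start-end constraints have $\mathrm{xc}_\varepsilon=2^{\Theta(n)}$.*

*Proof.* We adapt the embedding of matchings into tours of Yannakakis [1991]. Let $m$ be the largest even integer with $3m\le n$, and choose distinct pickups $a_j,b_j,c_j$ for $1\le j\le m$. For an odd set $U\subseteq\{1,\dots,m\}$, let $F_U$ consist of:

- the edges at each $b_j$, except $a_jb_j$ and $b_jc_j$;
- the edges at each $a_j$, except $a_jb_j$ and the edges $a_ja_k$;
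- the edges $a_ja_k$ with $j\in U$ and $k\notin U$.

A tour that avoids the first two kinds uses every edge $a_jb_j$. Its other edges at the vertices $a_j$ form a perfect matching, which must contain an edge of the third kind. Thus $F_U$ meets every tour, and Proposition 2.1(c) gives a start-end constraint with slack $x(F_U)-1$.

Given a perfect matching $\mathcal M$, start at $0$ and visit $c_j,b_j,a_j,a_k,b_k,c_k$ for each $jk\in\mathcal M$. Then visit the other pickups, all deliveries, and $\omega$. This tour has $x(F_U)=|\delta(U)\cap\mathcal M|$. Proposition 2.2 gives the lower bound for $\varepsilon>0$, and hence also for $\varepsilon=0$.

For the upper bound, take the dynamic program of Psaraftis [1980]. A state records the current vertex and whether each request is waiting, on board or delivered. The resulting acyclic network has $O(n^23^n)$ arcs, and its unit flows project onto the convex hull of all tours. □

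## 7 Conclusions

The heuristics for the order, order matching and lifted subtour elimination constraints can be replaced by one polynomial-time procedure that enforces all these families. The π-, σ- and depot families have no polynomial exact separation algorithm unless P = NP. At any fixed tolerance $0<\varepsilon<1$, their smallest linear formulation has size $2^{n^{1/2+o(1)}}$, without any complexity assumption. The start-end constraints need as large a formulation as the whole TSPPD polytope, up to the constant in the exponent.

We have not closed the factor $\sqrt{\log n}$ between the exponents in Theorem 5.1, nor determined the exponent for that group at tolerance zero. The complexity of separating the start-end constraints also remains open here.
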